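# Stagnation and Sublinear Convergence of Computable Optimal Subspace Expansions for Hermitian Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ be the eigenvector of the simple largest eigenvalue of a Hermitian matrix $A$ of order $n$, and let $R$ be the residual of a search subspace. The theoretical optimal expansion adds the projection of $x$ onto $\mathrm{span}\{R\}$, and converges geometrically when repeated. Jia's computable optimal expansions add a standard, harmonic or refined Ritz vector from $\mathrm{span}\{R\}$ instead. We ask whether they inherit this convergence, and prove that they do not for starting subspaces of dimension $d\ge2$. Our main result concerns the standard Ritz vector and a Gaussian perturbation of a low-rank matrix whose largest eigenvalue separates from the rest of the spectrum. If the starting subspace contains the range of the low-rank matrix, then the error after $k$ expansions has exact order $k^{-1/4}$ in probability, simultaneously for all $1\le k\le n-2d$. The exponent depends neither on $d$ nor on the spectral gap. We also prove that every Hermitian matrix with distinct eigenvalues has an open set of starting subspaces on which all these variants stagnate up to dimension $n-1$. A random vector of $\mathrm{span}\{R\}$, in contrast, gives geometric convergence in mean square from every start not orthogonal to $x$.

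## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be Hermitian, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $x_1,\dots,x_n$, and suppose that $x=x_1$ is wanted. Projection methods approximate $x$ from nested subspaces $\mathcal V_0\subset\mathcal V_1\subset\cdots$ with $\dim\mathcal V_k=d+k$. Whatever vector is extracted from $\mathcal V_k$, its error is at least
$$s_k=\sin\angle(\mathcal V_k,x).$$
Let $V_k$ be an orthonormal basis matrix of $\mathcal V_k$, and put
$$P_k=V_kV_k^H,\qquad R_k=(I-P_k)AV_k,\qquad \mathcal R_k=\mathrm{span}\{R_k\}.$$
Expanding $\mathcal V_k$ by $Aw$ with $w\in\mathcal V_k$ amounts to
$$\mathcal V_{k+1}=\mathcal V_k\oplus\mathrm{span}\{q_k\},\qquad q_k\in\mathcal R_k,\quad\|q_k\|=1.\tag{1.1}$$
For $d=1$ there is no choice, and (1.1) is the Lanczos process. For $d\ge2$ the choice of $q_k$ matters.

Ye [10] asked which $w$ minimizes $s_{k+1}$, found an expression for it in terms of $x$, and recommended the Ritz vector from $\mathcal V_k$ in practice. Wu and Zhang [9] argued for the refined Ritz vector instead. Jia [6] described the optimally expanded subspace itself.

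Jia's result [6, Theorem 2.2]: *The theoretical optimal expansion is (1.1) with $q_k$ parallel to $R_kR_k^\dagger x$, the orthogonal projection of $x$ onto $\mathcal R_k$.*

Since this direction is the best approximation to $x$ from $\mathcal R_k$, Jia replaces it by the approximation that a projection method extracts from $\mathcal R_k$. In our setting these *computable optimal expansions* choose the unit vector $q_k\in\mathcal R_k$ as follows.

- The *standard* expansion maximizes $q^HAq$.
- The *harmonic* expansion with target $\tau>\lambda_1$ minimizes $\|(\tau I-A)q\|^2/q^H(\tau I-A)q$.
- The *refined* expansions minimize $\|(A-\sigma_kI)q\|$. The shift $\sigma_k$ is either $\tau$ or the approximation to $\lambda_1$ that the standard or harmonic method obtains from $\mathcal R_k$ or from $\mathcal V_k$. This includes the refined harmonic variant.

The experiments in [6] are encouraging, but no convergence result is given there. Arrieta Zuccalli, Massey and Stojanoff [1] extended the theory to invariant subspaces. For one eigenvector and $s_0<1$, their Theorem 3.8 states that the repeated *theoretical* optimal expansion satisfies
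$$\tan\angle(\mathcal V_k,x)\le\Big(\frac{\lambda_2-\lambda_n}{2\lambda_1-\lambda_2-\lambda_n}\Big)^k\tan\angle(\mathcal V_0,x).\tag{1.2}$$
Their computable algorithms differ from Jia's and are not considered here. To our knowledge, the following problem has not been studied: *Do the computable optimal expansions converge geometrically too? If not, how fast do they converge?*

We answer the first question negatively, and the second exactly in a standard random matrix model.

(i) For every $A$ with distinct eigenvalues there is an open set of starting subspaces on which each of the above expansions stagnates up to dimension $n-1$, although a single theoretical optimal step nearly finds $x$ (Theorem 3.1).

(ii) Stagnation can be typical. Suppose that the spectrum consists of a semicircular bulk and a separated $\lambda_1$, and that $\mathcal V_0$ is random with a prescribed small angle to $x$. As $n\to\infty$, any fixed number of standard or harmonic expansions makes no progress. The same holds for refined expansions with a good shift (Theorem 3.2).

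(iii) Let $A$ be a Gaussian perturbation of a low-rank matrix whose range lies in $\mathcal V_0$, with $\lambda_1$ separated from the other eigenvalues. Then the standard expansion has $s_k\asymp k^{-1/4}$ in probability for all $1\le k\le n-2d$ (Theorem 4.1). This is our main result.

The cause is that an expansion renews only one direction of $\mathcal R_k$. The rejected directions stay in $\mathcal R_{k+1}$, and become less and less likely to be selected. They are orthogonal to the search subspace, so the part of $x$ that they carry is withheld from it.

Section 2 makes this mechanism precise. Section 3 proves (i) and (ii), Section 4 proves (iii), and Section 5 concludes with open problems. Throughout, $\|\cdot\|$ is the 2-norm, $L=\lambda_1-\lambda_n$, and arithmetic is exact. We write $X_n=O_P(a_n)$ if $X_n/a_n$ is bounded in probability.

## 2. The subspaces $\mathrm{span}\{R_k\}$ and a lower bound for the error

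Let $\mathcal Z_k$ be the orthogonal complement of $q_k$ in $\mathcal R_k$. Let $\beta_kf_{k+1}$, with $\beta_k\ge0$ and $\|f_{k+1}\|=1$, be the component of $Aq_k$ orthogonal to $\mathcal V_k+A\mathcal V_k=\mathcal V_k\oplus\mathcal R_k$. Every expansion (1.1) satisfies
$$\mathcal R_{k+1}=\mathcal Z_k\oplus\mathrm{span}\{\beta_kf_{k+1}\}.\tag{2.1}$$
In particular, $\mathrm{rank}(R_k)\le\min\{d,n-d-k\}$. We write $\phi_k=\angle(f_k,q_k)$.

**Lemma 2.1.** *For the standard expansion, suppose that $\mathrm{rank}(R_k)=d\ge2$ for $k\le l$. Then each of the $d-1$ smallest Ritz values from $\mathcal R_k$ is nonincreasing in $k\le l$. If $\delta_k$ is the distance between the two largest Ritz values from $\mathcal R_k$, then*
$$\sum_{k=1}^l\delta_k\sin^2\phi_k\le(d-1)L.\tag{2.2}$$

*Proof.* The $d-1$ smallest Ritz values from $\mathcal R_k$ are the Ritz values from $\mathcal Z_k$, and $\mathcal Z_k\subset\mathcal R_{k+1}$. Cauchy's interlacing theorem gives the monotonicity.

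Let $t_k$ be the sum of these values. Taking the trace of the compression of $A$ to $\mathcal R_k$ in two ways gives
$$t_{k-1}-t_k=q_k^HAq_k-f_k^HAf_k\ge\delta_k\sin^2\phi_k.$$
Summation proves (2.2). ∎

We measure the error by means of the vector $r_k=(I-P_k)AP_kx\in\mathcal R_k$.

**Lemma 2.2.** *Let $s_j<1$ and*
$$\kappa\ge\frac{L}{(\lambda_1-\lambda_2)(1-s_j^2)}.\tag{2.3}$$
*Then every expansion (1.1) satisfies, for $k\ge j$,*
$$Ls_k/\kappa\le\|r_k\|\le Ls_k,\qquad\|R_kR_k^\dagger x\|^2\ge s_k^2/\kappa.$$

*Proof.* Put $B=\lambda_1I-A\succeq0$ and $e=(I-P_k)x$. Since $Bx=0$, we have $r_k=(I-P_k)Be$. Hence
$$x^Hr_k=e^Hr_k=e^HBe\ge(\lambda_1-\lambda_2)(s_k^2-s_k^4)\ge Ls_k^2/\kappa,$$
and $\|r_k\|^2\le L\,e^HBe\le L^2s_k^2$. These give the bounds on $\|r_k\|$. For $r_k\ne0$ they also give $\|R_kR_k^\dagger x\|^2\ge|x^Hr_k|^2/\|r_k\|^2\ge e^HBe/L\ge s_k^2/\kappa$. If $r_k=0$, then $s_k=0$. ∎

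**Corollary 2.1.** *Let $s_0<1$, and let $\kappa$ satisfy (2.3) with $j=0$. If each $q_k$ is drawn uniformly from the unit sphere of $\mathcal R_k$, then $\mathbb E\,s_k^2\le(1-1/(d\kappa))^ks_0^2$.*

*Proof.* We have $s_{k+1}^2=s_k^2-|q_k^Hx|^2$. The conditional mean of $|q_k^Hx|^2$ is $\|R_kR_k^\dagger x\|^2/\mathrm{rank}(R_k)\ge s_k^2/(d\kappa)$. ∎

Thus a blind choice from $\mathcal R_k$ is enough for geometric convergence. The next theorem shows what can happen to the standard expansion after one slow step.

**Theorem 2.1.** *For the standard expansion, let $j<l$, and suppose that $\mathrm{rank}(R_k)=d\ge2$ for $k\le l$. Let $0<s_j<1$, let $\kappa$ satisfy (2.3), and assume that*
$$s_{j+1}^2\ge\Big(1-\frac1{2\kappa^2}\Big)s_j^2,\qquad\sin\phi_k\le\frac1{8\kappa^3}\quad(j<k\le l).\tag{2.4}$$
*Then*
$$s_l\ge\frac{s_j}{4\kappa^2}\exp\Big(-12\kappa^2\sum_{k=j+1}^l\sin^2\phi_k\Big).\tag{2.5}$$

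*Proof.* Scale $A$ so that $L=1$. Then $\beta_k\le1/2$, and $\kappa\ge1$. Put $\alpha_k=q_k^Hx$ and $z_k=\|P_{\mathcal Z_k}r_k\|\le s_k$. Since $q_k$ is a Ritz vector, $Aq_k\perp\mathcal Z_k$, and therefore
$$r_{k+1}=P_{\mathcal Z_k}r_k+\alpha_k\beta_kf_{k+1},\qquad s_{k+1}^2=s_k^2-|\alpha_k|^2.$$
Taking norms, and projecting onto $\mathcal Z_{k+1}$, we obtain from Lemma 2.2
$$z_k^2\ge s_{k+1}^2/\kappa^2-|\alpha_k|^2/4,\tag{2.6}$$
$$z_{k+1}\ge z_k\cos\phi_{k+1}-\tfrac12|\alpha_k|\sin\phi_{k+1}.\tag{2.7}$$

We claim that $2\kappa z_k\ge s_k>0$ for $j\le k\le l$. For $k=j$, (2.4) and (2.6) give $z_j^2\ge(\frac12-\frac18)s_j^2/\kappa^2$, which suffices. Suppose that the claim holds for some $k<l$. Adding $4\kappa^2z_k^2\ge s_{k+1}^2+|\alpha_k|^2$ to four times (2.6) yields
$$4\kappa^2z_k^2\ge\frac{\kappa^2+4}{\kappa^2+1}\,s_{k+1}^2\ge\Big(1+\frac3{2\kappa^2}\Big)s_{k+1}^2.$$
With $\varphi=\sin\phi_{k+1}$ and $a=|\alpha_k|/s_k\le1$, (2.7) yields
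$$z_{k+1}/z_k\ge1-\varphi^2-\kappa\varphi a\ge1-\frac1{4\kappa^2}.\tag{2.8}$$
Since $(1-\frac1{2\kappa^2})(1+\frac3{2\kappa^2})\ge1$ and $s_{k+1}\ge z_{k+1}>0$, the claim holds for $k+1$.

Now $1-y\ge e^{-2y}$ on $[0,1/4]$, and $2\kappa\varphi a\le4\kappa^2\varphi^2+a^2/4$. Hence (2.8) implies
$$z_{k+1}/z_k\ge\exp(-6\kappa^2\varphi^2-a^2/4),$$
while $s_{k+1}/s_k\le\exp(-a^2/2)$. The quantity $z_k^2/s_k$ is therefore multiplied in each step by at least $\exp(-12\kappa^2\varphi^2)$. It is at least $s_j/(4\kappa^2)$ for $k=j$, and at most $s_l$ for $k=l$. ∎

**Remark 1.** If in addition $\delta_k\ge\delta>0$ for $j<k\le l$, then (2.2) and (2.5) give
$$s_l\ge\frac{s_j}{4\kappa^2}\exp\big(-12\kappa^2(d-1)L/\delta\big),$$
a floor independent of $l$ and $n$. A well-separated Ritz value is thus harmful here, contrary to its usual role.

## 3. Stagnation of the computable optimal expansions

We begin with a result that needs no randomness and covers all the variants.

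**Theorem 3.1.** *Let $A$ have distinct eigenvalues, and let $2\le d\le n/2$, $\tau>\lambda_1$ and $0<\varepsilon<1$. There is a nonempty open set of $d$-dimensional subspaces $\mathcal V_0$ with $0<s_0<\varepsilon$ on which the following hold. One theoretical optimal expansion reduces the error to at most $\varepsilon s_0$. The standard, harmonic and refined expansions of Section 1 all satisfy*
$$s_k\ge(1-\varepsilon)s_0,\qquad0\le k\le n-d-1.$$

*Proof.* For small $\vartheta>0$ put
$$v_1=x\cos\vartheta+x_n\sin\vartheta,\qquad v_n=-x\sin\vartheta+x_n\cos\vartheta.$$
Split $\{2,\dots,n-1\}$ into residue classes modulo $p=d-1$. For each class $j_0<j_1<\cdots$, run the Lanczos process from $b=\sum_i\eta^ix_{j_i}$, where $\eta>0$, and call the Lanczos vectors $v_{j_0},v_{j_1},\dots$. Then $v_1,\dots,v_n$ is an orthonormal basis. For $2\le j\le n-1$, the vector $Av_j$ is a combination of those of $v_{j-p},v_j,v_{j+p}$ whose indices lie in this range, and the coefficient of $v_{j+p}$ is nonzero. The vector $\prod_{m<i}(A-\lambda_{j_m}I)b$ is parallel to $x_{j_i}+O(\eta)$. Hence $v_j\to x_j$ in direction as $\eta,\vartheta\to0$.

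Take $\mathcal V_0=\mathrm{span}\{v_1,\dots,v_d\}$. We claim that, for small $\eta$ and $\vartheta$, each expansion produces $\mathcal V_k=\mathrm{span}\{v_1,\dots,v_{d+k}\}$ for $k\le n-d-1$. If this holds for some $k<n-d-1$, then $\mathcal R_k$ has the basis $Q$ consisting of
$$v_n\quad\text{and}\quad v_j,\quad d+k<j\le\min\{2d+k-1,\,n-1\}.$$
These vectors lie in mutually orthogonal invariant subspaces. So $Q^HAQ$ and $Q^HA^2Q$ are diagonal, and their diagonal entries tend to the corresponding $\lambda_j$ and $\lambda_j^2$. Each admissible shift tends to $\tau$, $\lambda_1$ or $\lambda_{d+k+1}$. Thus every rule selects $v_{d+k+1}$, and the extremal eigenvalue that defines the selection is simple. This proves the claim.

For this start, $s_k=\sin\vartheta$ for all $k\le n-d-1$. Also $x\in\mathcal V_0\oplus\mathcal R_0$, so the theoretical optimal step has error zero. Each $R_k$ has the largest possible rank $\min\{d,n-d-k\}$. Together with the simplicity just noted, this shows inductively that $\mathcal V_k$ and $\mathcal R_k$ depend continuously on the starting subspace near $\mathcal V_0$. A small neighborhood of $\mathcal V_0$ has the required properties. ∎

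**Remark 2.** For the standard expansion there is a quantitative form that does not involve $n$. Suppose that the smallest Ritz value from $\mathcal R_0$ equals $\lambda_n+(\lambda_{n-1}-\lambda_n)\sin^2\psi$, where $\lambda_{n-1}>\lambda_n$ and $0\le\psi\le\pi/2$. By Lemma 2.1, as long as the rank remains $d$, the subspace $\mathcal R_k$ contains a unit vector $z$ with $\angle(z,x_n)\le\psi$. As $z\perp\mathcal V_k\supset\mathcal V_0$,
$$s_k\ge|z^H(I-P_0)x|\ge s_0\cos\big(\psi+\angle((I-P_0)x,x_n)\big).$$

The open set in Theorem 3.1 may be small. We next exhibit stagnation for almost all subspaces of a given accuracy. Let $\nu$ be the semicircle law on $[-2,2]$.

**Theorem 3.2.** *Fix $d\ge2$ and $\tau>\lambda>2$. Let $A=A_n$ be real symmetric matrices of bounded norm with $\lambda_1\to\lambda$, whose empirical eigenvalue distributions converge to $\nu$. Let $\mathcal V_0$ be uniformly distributed among the real $d$-dimensional subspaces with $\angle(\mathcal V_0,x)=\vartheta$. There is $\vartheta_0(\lambda,\tau)>0$ such that, for $0<\vartheta<\vartheta_0$ and every fixed $k$,*
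$$s_k\to\sin\vartheta=s_0\quad\text{in probability as }n\to\infty.$$
*This holds for the standard and harmonic expansions, and for refined expansions whose shifts lie in $[\lambda/2,\tau]$.*

*Proof.* Write $\mathcal V_0=\mathrm{span}\{v,u_1,\dots,u_{d-1}\}$. Here $v=x\cos\vartheta+u_0\sin\vartheta$, and $u_0,\dots,u_{d-1}$ is a uniformly random orthonormal system in $x^\perp$. For each polynomial $p$, the number $u_i^Tp(A)u_j$ has variance $O(1/n)$ and tends in probability to $\delta_{ij}\int p\,d\nu$. By the subsequence criterion we may assume that these limits hold almost surely, and fix a realization.

Let $\mathcal H_0$ be the space of polynomials in $t$ with the inner product of $L^2(\nu_0)$, where $\nu_0=\cos^2\vartheta\,\delta_\lambda+\sin^2\vartheta\,\nu$. Let $\mathcal H_1$ be the space of $(d-1)$-tuples of polynomials with the inner product of $L^2(\nu)$. The map
$$(p_0,\dots,p_{d-1})\mapsto p_0(A)v+\sum_{i\ge1}p_i(A)u_i$$
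on $\mathcal H_0\oplus\mathcal H_1$ carries multiplication by $t$ into $A$. It is asymptotically isometric on polynomials of bounded degree. Pull the first $k$ steps back by this map. By compactness we may assume that $q_0,\dots,q_{k-1}$ and the shifts converge. It suffices to prove that the limits of the $q_j$ lie in $\mathcal H_1$, because then $x^Tq_j\to0$.

On $\mathcal H_1$, multiplication by $t$ equals $S+S^*$, where the isometry $S$ maps each orthonormal polynomial of $\nu$ to the next one. The kernel $\mathcal U_0$ of $S^*$ consists of the constant tuples. Assume inductively that $\mathcal V_j$ tends to $\mathrm{span}\{1\}\oplus\mathcal U_j$, where $\mathcal U_0\subset\mathcal U_j\subset\mathcal H_1$ and $S^*\mathcal U_j\subset\mathcal U_j$. Then
$$\mathcal U_j+t\,\mathcal U_j=\mathcal U_0\oplus S\mathcal U_j,$$
and the orthogonal complement $\mathcal F$ of $\mathcal U_j$ in this space has dimension $d-1$. The limiting residual thus has the maximal rank $d$. Consequently $\mathcal R_j$ tends to $\mathrm{span}\{z\}\oplus\mathcal F$, where $z\in\mathcal H_0$ is the normalized polynomial $t-\lambda\cos^2\vartheta$. The limit of $q_j$ is extremal for the limiting selection criterion.

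A unit vector $f\in\mathcal F$ is orthogonal to $\ker S^*$, and both $S^*f$ and $S^{*2}f$ lie in $\mathcal U_j$. Therefore $\mathcal U_j\oplus\mathrm{span}\{f\}$ is again $S^*$-invariant, and
$$\langle f,tf\rangle=0,\qquad\|tf\|^2=2.$$
As $\vartheta\to0$, the moments of $z^2d\nu_0$ tend to those of $(t-\lambda)^2d\nu/(\lambda^2+1)$. Hence
$$a=\langle z,tz\rangle\to-\frac{2\lambda}{\lambda^2+1},\qquad b=\|tz\|^2\to\frac{\lambda^2+2}{\lambda^2+1}.$$

All the quadratic forms involved are block diagonal on $\mathrm{span}\{z\}\oplus\mathcal F$. So the standard, refined and harmonic rules select from $\mathcal F$ if, respectively,
$$a<0,\qquad b-2\sigma a>2,\qquad\frac{\tau^2-2\tau a+b}{\tau-a}>\frac{\tau^2+2}{\tau}.$$
At the limiting values of $a$ and $b$ these conditions read $\lambda>0$, $4\sigma>\lambda$ and $2\tau^2-4>\tau\lambda$. All three hold strictly, and so they persist for small $\vartheta$, uniformly in $\sigma\in[\lambda/2,\tau]$. This completes the induction. ∎

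**Remark 3.** The vector $z$ is the direction of the residual of $v$, the only basis vector that carries information about $x$. The factor $(t-\lambda)^2$ weights it toward the far end of the spectrum, and this is why it is rejected. The theorem covers the exact shift $\sigma_k=\lambda_1$. It does not cover shifts computed from $\mathcal R_k$.

## 4. The exact convergence rate of the standard expansion

Non-Krylov starting subspaces arise naturally when an invariant subspace of one matrix is reused for a perturbed matrix. We study the Gaussian model of this situation.

Fix $d\ge2$ and real numbers $\theta=\theta_1>\theta_2\ge\dots\ge\theta_d$ with $\theta>1$. Let $V_0\in\mathbb R^{n\times d}$ be deterministic with orthonormal columns, and put
$$A=V_0\,\mathrm{diag}(\theta_1,\dots,\theta_d)V_0^T+W,\qquad\mathcal V_0=\mathrm{span}\{V_0\}.\tag{4.1}$$
Here $W$ belongs to the Gaussian orthogonal ensemble: it is symmetric, with independent centered normal entries of variance $1/n$ above the diagonal and $2/n$ on it. By [4, Theorem 2.1], almost surely
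$$\lambda_1\to\theta+1/\theta,\qquad\lambda_2\to\hat\theta+1/\hat\theta,\qquad\hat\theta=\max\{\theta_2,1\},\tag{4.2}$$
and $\lambda_n$ has a finite limit. So the relative gap stays bounded away from zero. We write $\omega=1/\theta$ and $N=n-2d$.

**Theorem 4.1.** *Apply the standard expansion to (4.1). For every $\varepsilon>0$ there is a constant $C$, independent of $n$, such that for all large $n$, with probability at least $1-\varepsilon$,*
$$C^{-1}k^{-1/4}\le s_k\le Ck^{-1/4}\qquad\text{for all }1\le k\le n-2d.\tag{4.3}$$
*Moreover, if $k\to\infty$ and $k/n\to0$, then $k^{1/4}s_k$ converges in distribution to a random variable $\Xi\in(0,\infty)$ whose law depends only on $d$ and $\theta$.*

The proof reduces the iteration to the following Markov chain of $d\times d$ matrices, which does not involve $n$.

Let $G_0$ be symmetric, with independent centered normal entries of variance 1 above the diagonal and 2 on it. Let $(\mu_k,y_k)$ be the largest eigenpair of $G_k$, with $\|y_k\|=1$, and put $\Pi_k=I-y_ky_k^T$. Define
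$$G_{k+1}=\Pi_kG_k\Pi_k+g_{k+1}y_k^T+y_kg_{k+1}^T+h_{k+1}y_ky_k^T.\tag{4.4}$$
Given the past, $g_{k+1}$ is standard Gaussian in $y_k^\perp$, and $h_{k+1}$ is an independent $N(0,2)$ variable. Along with this chain define
$$\xi_0=\omega e_1,\qquad\xi_{k+1}=\Pi_k\xi_k+\omega\chi_ky_k,\qquad\chi_k=y_k^T\xi_k.\tag{4.5}$$
Then
$$\|\xi_k\|^2-\|\xi_{k+1}\|^2=(1-\omega^2)\chi_k^2.\tag{4.6}$$
Let $D_k$ be the restriction of $G_k$ to $y_k^\perp$, and write $\phi_k=\angle(y_{k-1},y_k)$. Lemma 4.3 shows that this agrees with the notation of Section 2.

We first determine the growth of $D_k$. The proof uses the barrier function of Batson, Spielman and Srivastava [2].

**Lemma 4.1.** *Almost surely, as $k\to\infty$, all eigenvalues of $D_k$ equal $-(1+o(1))\sqrt{2k}$, and*
$$|\mu_k|\le\log k,\qquad\tan\phi_k=(1+o(1))\frac{\|g_k\|}{\sqrt{2k}}=O\Big(\frac{\log k}{\sqrt k}\Big).$$

*Proof.* Write $D=D_k$, $g=g_{k+1}$, $h=h_{k+1}$ and $\mu=\mu_{k+1}$. With respect to $y_k^\perp\oplus\mathrm{span}\{y_k\}$,
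$$G_{k+1}=\begin{pmatrix}D&g\\g^T&h\end{pmatrix}.$$
Almost surely $M=\mu I-D$ is positive definite. Then $\mu-h=g^TM^{-1}g$, and $y_{k+1}$ is parallel to $y_k+M^{-1}g$. Thus
$$\tan\phi_{k+1}=\|M^{-1}g\|,\qquad h\le\mu\le\max\{h,\lambda_{\max}(D)\}+\|g\|.\tag{4.7}$$
Put $w=M^{-1/2}g$ and $K=(M^{1/2},-w)$. Then $\mu I-G_{k+1}=K^TK$ and $KK^T=M+ww^T$. So $D_{k+1}$ has the eigenvalues of $D_k-ww^T$. Setting $t=\lambda_{\max}(D_0)+1$ and $T_k=tI-D_k$, we obtain
$$T_k\succeq I,\qquad T_{k+1}\text{ has the eigenvalues of }T_k+ww^T.\tag{4.8}$$

The potential $\Phi_k=\mathrm{tr}\,T_k^{-1}$ is nonincreasing. Let $\gamma$ be the smallest eigenvalue of $T_k$, with unit eigenvector $v$. Call the step good if
$$t\le h\le t+1,\qquad\|g\|\le1,\qquad|v^Tg|\ge1/2.$$
Given $G_0$, the steps are good independently, with a common positive probability. In a good step, (4.7) gives $T_k\preceq M\preceq3T_k$. Hence $\|w\|\le1$ and $(v^Tw)^2\ge1/(12\gamma)$, and the Sherman–Morrison formula yields
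$$\Phi_k-\Phi_{k+1}=\frac{w^TT_k^{-2}w}{1+w^TT_k^{-1}w}\ge\frac1{24\gamma^3}\ge\frac{\Phi_k^3}{24d^3}.$$
By convexity, $\Phi_{k+1}^{-2}\ge\Phi_k^{-2}+1/(12d^3)$. The law of large numbers now gives $T_k\succeq c\sqrt k\,I$ for large $k$, with a random $c>0$.

By the Borel–Cantelli lemma, $\|g_k\|+|h_k|\le\log k$ for large $k$. Then $|\mu_k|\le\log k$ by (4.7), so $M=T_k(I+o(1))$, where the factors commute. From (4.8),
$$\mathrm{tr}\,T_{k+1}^2-\mathrm{tr}\,T_k^2=2w^TT_kw+\|w\|^4=(2+o(1))\|g\|^2+o(1).$$
Hence $\mathrm{tr}\,T_k^2\sim2(d-1)k$. Similarly,
$$\mathrm{tr}\,T_{k+1}-\mathrm{tr}\,T_k=(1+o(1))\,g^TT_k^{-1}g.$$
The conditional mean of $g^TT_k^{-1}g$ is
$$\Phi_k\ge\frac{(d-1)^{3/2}}{(\mathrm{tr}\,T_k^2)^{1/2}}\sim\frac{d-1}{\sqrt{2k}},$$
and its conditional variance is $O(1/k)$. By the martingale convergence theorem and Kronecker's lemma, the centered terms sum to $o(\sqrt k)$. Therefore $\mathrm{tr}\,T_k\ge(1-o(1))(d-1)\sqrt{2k}$, and
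$$\mathrm{tr}\,(T_k-\sqrt{2k}\,I)^2=\mathrm{tr}\,T_k^2-2\sqrt{2k}\,\mathrm{tr}\,T_k+2(d-1)k=o(k).$$
This proves the assertion on $D_k$. The assertion on $\phi_k$ follows from (4.7). ∎

The exponent $1/4$ comes from a quadratic form in $T_k$ that is almost conserved.

**Lemma 4.2.** *Almost surely, $k^{1/4}\|\xi_k\|$ converges to a limit $\Xi\in(0,\infty)$.*

*Proof.* Consider the recurrence in (4.5) with an arbitrary nonzero initial vector. Its step matrices are invertible. Put $\zeta_k=\Pi_k\xi_k$ and $\rho_k=|\chi_k|/\|\zeta_k\|\in[0,\infty]$. Since $\xi_{k+1}=\zeta_k+\omega\chi_ky_k$,
$$|\chi_{k+1}|\le\omega|\chi_k|\cos\phi_{k+1}+\|\zeta_k\|\sin\phi_{k+1},$$
$$\|\zeta_{k+1}\|\ge\|\zeta_k\|\cos\phi_{k+1}-\omega|\chi_k|\sin\phi_{k+1}.$$
Choose a random $k_0$ such that $4\tan\phi_{k+1}\le1-\omega$ for $k\ge k_0$. If $k\ge k_0$ and $\rho_k\le1$, then
$$\rho_{k+1}\le\frac{\omega\rho_k+\tan\phi_{k+1}}{1-\omega\rho_k\tan\phi_{k+1}}\le\omega\rho_k+4\tan\phi_{k+1}\le1.$$
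Call a solution *slow* if $\rho_k\le1$ for some $k\ge k_0$. By Lemma 4.1, a slow solution has $\rho_k=O(k^{-1/2}\log k)$. By (4.6), any other solution decays exponentially.

Put $J_k=\zeta_k^TT_k\zeta_k$. Evaluating $\xi_{k+1}^T(tI-G_{k+1})\xi_{k+1}$ in the decompositions associated with $y_{k+1}$ and with $y_k$ gives
$$J_{k+1}+(t-\mu_{k+1})\chi_{k+1}^2=J_k-2\omega\chi_kg_{k+1}^T\zeta_k+(t-h_{k+1})\omega^2\chi_k^2.$$
For a slow solution, $J_k\sim\sqrt{2k}\,\|\zeta_k\|^2$ and $\|\xi_{k+1}\|\le\|\xi_k\|\sim\|\zeta_k\|$. Hence
$$\frac{J_{k+1}}{J_k}=1+m_{k+1}+O(k^{-3/2}\log^3k),\qquad m_{k+1}=-\frac{2\omega\chi_kg_{k+1}^T\zeta_k}{J_k},$$
where we set $m_{k+1}=0$ if $J_k=0$.

Suppose that, for some deterministic $j$, the vector $\xi_j$ is determined by the chain up to time $j$. Then the $m_{k+1}$ with $k\ge j$ are conditionally centered Gaussian variables. On the event that the solution is slow, their conditional variances are $O(k^{-2}\log^2k)$. So $\sum m_k$ and $\sum m_k^2$ converge almost surely on this event. It follows that $J_k$ tends to a positive finite limit, and hence so does $k^{1/4}\|\xi_k\|$.

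It remains to prove that the solution (4.5) is almost surely slow. The initial vectors of exponentially decaying solutions form a random linear subspace $\mathcal E\subset\mathbb R^d$. For each $j$, apply the preceding paragraph to a solution whose value at time $j$ is a unit vector in $y_j^\perp$, chosen measurably from $G_j$. The solution with $j=k_0$ is slow, and so it does not decay exponentially. Thus $\mathcal E\ne\mathbb R^d$ almost surely.

The law of $(G_k)$ is invariant under orthogonal similarity. Hence $\mathbb P(c\in\mathcal E)$ is the same for all unit vectors $c$. Averaging over the sphere shows that this probability is zero. In particular, $\xi_0\notin\mathcal E$ almost surely. ∎

We now return to (4.1). Put $B_0=(R_0^TR_0)^{1/2}$ and $Q_0=R_0B_0^{-1}$. The next lemma is an adaptive version of the tridiagonal reduction of Gaussian matrices [8, 5]. Adaptive products with deformed Gaussian matrices are also studied in [7].

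**Lemma 4.3.** *Almost surely, $\mathrm{rank}(R_k)=d$ for $k\le N$. There are orthonormal bases $Q_k$ of $\mathcal R_k$ such that the matrices $G_k=\sqrt n\,Q_k^TAQ_k$, $k\le N$, follow the chain (4.4), with*
$$q_k=Q_ky_k,\qquad Q_{k+1}=Q_k\Pi_k+f_{k+1}y_k^T.\tag{4.9}$$
*Moreover, $n\beta_k^2$ has the chi-squared distribution with $N-k$ degrees of freedom for $k<N$.*

*Proof.* The matrices $A$ and $W$ agree on $\mathcal V_0^\perp$, and $R_0=(I-P_0)WV_0$ is a Gaussian matrix of full rank. The matrix $W$ is an isotropic Gaussian vector for the Frobenius inner product. So, if we reveal its components in mutually orthogonal subspaces, each chosen from the earlier observations, then the unrevealed part remains isotropic Gaussian.

First reveal $WV_0$, and then $Q_0^TWQ_0$. This gives $G_0$ with the stated law. Suppose that exactly $WV_k$ and $Q_k^TWQ_k$ have been revealed. They determine $q_k$.

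Reveal the component $\beta_kf_{k+1}$ of $Wq_k$ in $(\mathcal V_k\oplus\mathcal R_k)^\perp$. It has $N-k$ independent $N(0,1/n)$ coordinates, so $\beta_k>0$ for $k<N$. Next reveal
$$g_{k+1}=\sqrt n\,\Pi_kQ_k^TWf_{k+1},\qquad h_{k+1}=\sqrt n\,f_{k+1}^TWf_{k+1}.$$
These functionals of $W$ are orthogonal to all earlier ones, and so they have the conditional law required in (4.4). By (2.1), $Q_{k+1}$ in (4.9) is an orthonormal basis of $\mathcal R_{k+1}$, and (4.4) holds. What has now been revealed is exactly $WV_{k+1}$ and $Q_{k+1}^TWQ_{k+1}$. ∎

Continue the chain beyond $N$ with independent variables, and define $\xi_k$ by (4.5).

**Lemma 4.4.** *We have $\max_{0\le k\le N}\big|s_k-\|\xi_k\|\big|=O_P(n^{-1/4})$.*

*Proof.* The columns of $V_0$ and $Q_0$, together with $f_1,\dots,f_N$, form an orthonormal basis of $\mathbb R^n$. Define
$$S=Q_0V_0^T+\sum_{k<N}f_{k+1}q_k^T.$$
Then $S^TS=P_N$ and $S^TV_0=0$. The projection of $Wf_{k+1}$ onto $\mathcal V_k\oplus\mathcal R_k$ is $\beta_kq_k+n^{-1/2}Q_kg_{k+1}$. Hence $W=S+S^T+E$, where $E=E_0+\dots+E_N$ and
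$$E_0=P_0WP_0+Q_0(B_0-I)V_0^T+V_0(B_0-I)Q_0^T+n^{-1/2}Q_0G_0Q_0^T,$$
$$\begin{aligned}E_{k+1}={}&(\beta_k-1)(f_{k+1}q_k^T+q_kf_{k+1}^T)\\&+n^{-1/2}\big(f_{k+1}g_{k+1}^TQ_k^T+Q_kg_{k+1}f_{k+1}^T+h_{k+1}f_{k+1}f_{k+1}^T\big).\end{aligned}$$

For $k\ge j$ we have $E_{k+1}P_j=0$, so $\|EP_j\|\le\|E_0+\dots+E_j\|$. We bound this sum in three parts.

- Since $\|B_0-I\|\le\|B_0^2-I\|$, we have $\mathbb E\|E_0\|=O(n^{-1/2})$.
- The terms with the factor $n^{-1/2}$ in $E_1,\dots,E_j$ are Frobenius orthogonal. Their sum has expected squared Frobenius norm $2dj/n$.
- The $q_k$ are orthonormal, and so are the $f_k$. Hence the remaining terms have a sum of norm at most $2\max_{k<j}|\beta_k-1|$, and
$$\max_{k<j}|\beta_k-1|\le\frac{2d+j}n+\Big(\sum_{k<j}(\beta_k^2-\mathbb E\beta_k^2)^2\Big)^{1/2},\qquad\mathrm{Var}\,\beta_k^2\le\frac2n.$$

Consequently, with a constant $C_d$ depending only on $d$,
$$\mathbb E\|EP_j\|\le C_d\sqrt{j/n},\qquad1\le j\le N.\tag{4.10}$$

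We now construct an approximate eigenvector. With $u=V_0e_1$, put
$$\hat x=u+\sum_{k<N}\chi_kq_k\in\mathcal V_N.$$
By (4.5) and (4.9),
$$Q_0\xi_0=\omega Su,\qquad Q_{k+1}\xi_{k+1}=Q_k\xi_k-\chi_k(I-\omega S)q_k.$$
Summation gives $S\hat x=\theta(\hat x-u+Q_N\xi_N)$. Multiplying by $S^T$ gives $S^T\hat x=\omega\hat x-S^TQ_N\xi_N$. Since $(A-W)\hat x=\theta u$, we obtain
$$\big(A-(\theta+\omega)I\big)\hat x=(\theta I-S^T)Q_N\xi_N+E\hat x.\tag{4.11}$$
Also, by (4.6),
$$\|(I-P_k)\hat x\|^2=\frac{\|\xi_k\|^2-\|\xi_N\|^2}{1-\omega^2},\qquad\|\hat x\|^2=\frac{1-\|\xi_N\|^2}{1-\omega^2}\ge1.\tag{4.12}$$

By Lemma 4.2, $\Xi^*=\sup_{k\ge1}k^{1/4}\|\xi_k\|$ is almost surely finite, and its law does not depend on $n$. Split $\hat x$ into $P_1\hat x$ and the pieces $(P_{\min\{2^{i+1},N\}}-P_{2^i})\hat x$ with $2^i<N$. Then (4.12) gives
$$\sqrt{1-\omega^2}\,\|E\hat x\|\le\|EP_1\|+\Xi^*\sum_{2^i<N}2^{-i/4}\|EP_{\min\{2^{i+1},N\}}\|.$$
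By (4.10), the last sum has expectation $O(n^{-1/2}\sum_{2^i<N}2^{i/4})=O(n^{-1/4})$. Since $\|\xi_N\|\le\Xi^*N^{-1/4}$, the right-hand side of (4.11) has norm $O_P(n^{-1/4})$.

By (4.2), the eigenvalues $\lambda_2,\dots,\lambda_n$ stay away from $\theta+\omega$. Therefore $\sin\angle(\hat x,x)=O_P(n^{-1/4})$. Finally, (4.12) shows that $\sin^2\angle(\mathcal V_k,\hat x)$ lies between $\|\xi_k\|^2-\|\xi_N\|^2$ and $\|\xi_k\|^2$. Hence
$$\big|s_k-\|\xi_k\|\big|\le\|\xi_N\|+\sqrt2\sin\angle(\hat x,x),$$
which proves the lemma. ∎

*Proof of Theorem 4.1.* The convergence in distribution follows at once from Lemmas 4.2 and 4.4. These lemmas also give $C_1\ge1$ such that, with probability at least $1-\varepsilon/2$,
$$C_1^{-1}\le k^{1/4}\|\xi_k\|\le C_1,\qquad\big|s_k-\|\xi_k\|\big|\le C_1n^{-1/4}\qquad(1\le k\le N).$$
On this event, with $c=(2C_1^2)^{-4}$,
$$s_k\le2C_1k^{-1/4}\quad(1\le k\le N),\qquad s_k\ge(2C_1)^{-1}k^{-1/4}\quad(1\le k\le cn).\tag{4.13}$$

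It remains to prove the lower bound for $cn<k\le N$, and for this we use Theorem 2.1. By (4.2) and (4.13), there is a constant $\kappa$ that satisfies (2.3) for all $j\ge cn/2$, outside a further event of probability $o(1)$.

By (4.13), $s_k$ decreases only by a bounded factor over the interval $[cn/2,cn]$. So, for large $n$, some $j$ in this interval satisfies the first condition in (2.4). By Lemma 4.1 and the law of large numbers, with probability tending to one the second condition in (2.4) holds with $l=N$, and
$$\sum_{cn/2<k\le N}\sin^2\phi_k\le\frac2{cn}\sum_{k\le N}\|g_k\|^2\le\frac{2d}c.$$
Now (2.5) and (4.13) give $s_N\ge c'n^{-1/4}$, with $c'>0$ independent of $n$. For $cn<k\le N$ we conclude that $s_k\ge s_N\ge c'c^{1/4}k^{-1/4}$. ∎

**Remark 4.** Lemma 4.4 gives $s_0\to1/\theta<1$ in probability. By (1.2) and Corollary 2.1, the theoretical optimal expansion and the random expansion therefore reach a tolerance $tol$ in $O(\log(1/tol))$ steps on (4.1). By (4.3), the standard computable optimal expansion needs a number of steps of order $\min\{tol^{-4},n\}$. Even when the search subspace has codimension $d$, its error is still of order $n^{-1/4}$.

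**Remark 5.** The matrices $G_k$ do not depend on $\theta_1,\dots,\theta_d$. In this model the Ritz vector from $\mathcal R_k$ is thus determined by the noise $W$ alone. It would be the same if a different column of $V_0$ carried the largest $\theta_i$.

## 5. Conclusions

We have shown that replacing the projection of $x$ onto $\mathrm{span}\{R_k\}$ by a Ritz-type vector from that subspace does not preserve geometric convergence. All the variants can stagnate on open sets of starting subspaces for every Hermitian matrix with distinct eigenvalues. In the model (4.1), the standard variant converges at the exact rate $k^{-1/4}$, whatever the size of the limiting gap.

The difficulty lies in the selection rule, since a random vector from the same subspace converges geometrically. The proof of Corollary 2.1 also provides a safeguard. If every second $q_k$ is chosen at random, geometric convergence in mean square is restored, because the remaining steps cannot increase $s_k$. Random search directions in the whole space have been analyzed by Bresch and Melnyk [3]. In Corollary 2.1 the factor $d$ takes the place of the ambient dimension.

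Two questions remain open. First, the exact rate has been proved only for the standard expansion, and the rates of the harmonic and refined expansions on (4.1) are unknown. Second, the experiments in [6] start from Gaussian subspaces that carry no information on $x$. Theorem 3.1 shows that stagnation then has positive probability, but we have not determined the typical rate for such starts.

## References

[1] F. Arrieta Zuccalli, P. Massey, and D. Stojanoff, *Block subspace expansions for eigenvalues and eigenvectors approximation*, arXiv:2411.14578, 2024.

[2] J. Batson, D. A. Spielman, and N. Srivastava, *Twice-Ramanujan sparsifiers*, SIAM J. Comput., 41 (2012), pp. 1704–1721.

[3] J. Bresch and O. Melnyk, *Stochastic Rayleigh–Ritz ascent: Global linear convergence under a spectral gap*, arXiv:2610.42071, 2026.

[4] M. Capitaine, C. Donati-Martin, and D. Féral, *The largest eigenvalues of finite rank deformation of large Wigner matrices: Convergence and nonuniversality of the fluctuations*, Ann. Probab., 37 (2009), pp. 1–47.

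[5] I. Dumitriu and A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys., 43 (2002), pp. 5830–5847.

[6] Z. Jia, *Theoretical and computable optimal subspace expansions for matrix eigenvalue problems*, arXiv:2004.04928, 2020.

[7] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, arXiv:1804.01221, 2018.

[8] H. F. Trotter, *Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a theorem of Kac, Murdock, and Szegő*, Adv. Math., 54 (1984), pp. 67–82.

[9] G. Wu and L. Zhang, *On expansion of search subspaces for large non-Hermitian eigenproblems*, Linear Algebra Appl., 454 (2014), pp. 107–129.

[10] Q. Ye, *Optimal expansion of subspaces for eigenvector approximations*, Linear Algebra Appl., 428 (2008), pp. 911–918.
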